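# Two-Dimensional Visual Search Through a Fixed Window

Claude

*Autonomous unpublished manuscript*

***Abstract*—A target is hidden in one of the $M\times M$ segments of an image. The player looks for it through a window that can be moved along the grid, including past the border, but cannot be resized or rotated. The window is a convex lattice polygon dilated in proportion to $M$, and each inspection is corrupted by symmetric noise. How does the cost of the search depend on the shape of the window?**

**Matching lower and upper bounds determine the optimal total cost to first order as $M\to\infty$, for every such polygon and every penalty on wrong declarations. A square attains half of the error exponent that is available with arbitrary inspection regions under the same noise. A triangle attains the full exponent precisely at rates of at least $4/5$ of capacity, and two thirds of it at rate zero. No convex lattice polygon outperforms the triangle.**

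## I. Introduction

This paper studies noisy sequential search for a target in an $M\times M$ image when all inspection regions are translates of one window. Naghshvar and Javidi [1] formulated visual search with a unit cost per inspection and a penalty $L$ for a wrong declaration. If the noise does not depend on the region and $L$ is large compared with $\log M$, their optimal cost is asymptotic to
$$\Phi_0:=\frac{\log M^2}{C}+\frac{\log L}{D},\tag{1}$$
where $C$ is the capacity of the observation channel and $D$ is the divergence between its two output laws. This is Burnashev's bound [2]. To reflect the limits of vision, they proposed restricting the regions to simple shapes. Every family they propose, however, lets the player zoom, and their proof confirms a candidate by inspecting it alone. We ask what happens when zooming is impossible, and which window is then best.

Optimal tradeoffs under size-dependent noise were later obtained in [3] and, with intervals, in [4]. Both works use regions of varying size. For one-dimensional threshold queries with Bernoulli noise, Gu and Xu [5] proved that the optimal coefficient of $\log L$ is $2/D$. Noiseless localization by translates of a fixed set is studied in [6], which gives logarithmic bounds for axis-symmetric, axis-convex windows, and in the Battleship problem of [7]. To our knowledge, the dependence of the optimal noisy cost on the window has not been determined.

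We determine it for all dilated convex lattice polygons under symmetric noise. The factor of two from [5] persists for squares, but it can vanish for other shapes. Once the row of the target has been found, the player can slide a side of the window along it, so that the search for the column also confirms the row. Whether this saves time depends on which sides of the window are parallel.

Section II sets up the problem and Section III describes a policy. Section IV states the bounds and compares shapes, Section V evaluates an example, and Section VI lists open questions. The proofs are in the Appendix.

Notation: Logarithms are binary, $x^+=\max\{x,0\}$, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. For a vertex $p$ of a convex polygon $K$, the cone at $p$ is $K_p:=\{t(z-p):z\in K,\ t\ge0\}$.

## II. Problem Formulation

Identify the segments with the points of $\Omega=\{1,\dots,M\}^2$, and let the target $\theta$ be uniform on $\Omega$. Fix a closed convex polygon $K$ with nonempty interior and vertices in $\mathbb Z^2$. Fix $\alpha>0$ and put $k=\lceil\alpha M\rceil$. The allowable inspection regions are
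$$\mathcal A=\{x+kK:\ x\in\mathbb Z^2\}.$$

At time $t=0,1,\dots$ the player selects $A(t)\in\mathcal A$ on the basis of the past. The inspection is a *hit* if $\theta\in A(t)$ and a *miss* otherwise. Given $\theta$ and the past, its outcome $Z(t)$ has a known density $f$ for a hit and $\bar f$ for a miss. At a stopping time $\tau$ the player declares $\hat\theta$. With $\mathrm{Pe}=P(\hat\theta\ne\theta)$ and $L>1$, the optimal cost is
$$V^*:=\inf\{\mathbb E[\tau]+L\,\mathrm{Pe}\}.$$
Randomization is allowed. It does not change $V^*$, because the cost is an average over the random seed.

For $\eta\in[0,1]$ let $g_\eta=\eta f+(1-\eta)\bar f$, and define
$$I(\eta):=\eta D(f\|g_\eta)+(1-\eta)D(\bar f\|g_\eta),\qquad C:=I(\tfrac12),\qquad D:=D(f\|\bar f).$$
We abbreviate
$$m:=\log M,\qquad \lambda:=\frac{\log L}{D},\qquad n:=m+\lambda .$$

**Remark 1.** In [1] the noise is governed by the size of the region. Here the aperture never changes, so we use one pair $(f,\bar f)$, independent of $M$. The window may overhang the image without affecting the noise. Equivalently, the target is known to lie in the central part of a larger picture.

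## III. Proposed Policy

Fix $\eta,\epsilon\in(0,1)$. The policy is built from a one-dimensional routine.

### A. Threshold Search

Let $y\in\{0,\dots,N-1\}$ be unknown. Inspecting the threshold $s\in\{0,\dots,N\}$ is a hit if $y\ge s$. The following routine is posterior matching [8], [9] with a random shift and a final search within a short list, as in [10]. We add a likelihood test against the possibility that every inspection was a miss.

**Definition 1.** Let $\nu=\lceil(1+\epsilon)\log N/I(\eta)\rceil$. Routine $\mathsf S(N,\eta)$ proceeds as follows.

1. Draw $U$ uniformly from the real interval $[0,N)$. Let $\rho_0$ be the uniform density on $[0,2N)$.
2. For $t=0,\dots,\nu-1$, choose $c_t$ so that $[c_t,2N)$ has $\rho_t$-mass $\eta$. Inspect the threshold $\lceil c_t-U\rceil$, clipped to $\{0,\dots,N\}$. Obtain $\rho_{t+1}$ by multiplying $\rho_t$ by $(f/g_\eta)(Z(t))$ on $[c_t,2N)$ and by $(\bar f/g_\eta)(Z(t))$ elsewhere.
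3. List all $y'\in\{0,\dots,N-1\}$ such that $\rho_\nu(y'+U)\ge2$ and
$$\Lambda(y'):=\sum_{t<\nu:\ c_t\le y'+U}\log\frac{f}{\bar f}(Z(t))\ \ge\ \frac{\eta D\log N}{I(\eta)}.$$
4. Abort if the list is empty. Otherwise return the result of bisecting the list, deciding each comparison by maximum likelihood from $\lceil\sqrt\nu\rceil$ repetitions.

### B. Search Through the Window

**Definition 2.** A side of $K$ is *free* if no other side is parallel to it. The *apex* of a free side is the unique vertex farthest from its line. If all sides are free, let $q$ be the number of distinct apexes. Set
$$\beta:=\begin{cases}\dfrac{q-1}{q+1}&\text{if all sides are free,}\\[1mm] 1&\text{otherwise.}\end{cases}$$

Choose a side, free if possible, and call it the *base*. After a unimodular change of coordinates, the base is horizontal with $K$ above it, and the image still has diameter $O(M)$. Choose $\delta>0$ so that $K$ contains a square of side $\delta$ standing on the base. Put
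$$r=\lceil1/\epsilon\rceil,\qquad N_1=\lfloor(\delta k)^{1/r}\rfloor,\qquad N=N_1^r\sim\delta k .$$
Let $h=\min\{\lambda,\eta\log N/I(\eta)\}$ if the base is free, and $h=0$ otherwise.

A *test of strength $l$* at a vertex $p$ places that vertex of the window on the current candidate and inspects $\lceil l+3\epsilon n/D\rceil$ times. It passes if the sum of $\log(f/\bar f)$ over its outcomes is at least $Dl+2\epsilon n$.

**Definition 3.** Policy $\pi_{\eta,\epsilon}$ works in rounds, in the manner of [11]. A round has four phases.

- *Phase 0 (block).* For a small constant $\delta'>0$, take the $O(1)$ regions $x+kK$ with $x\in\lfloor\delta'k\rfloor\mathbb Z^2$ that meet the image. Inspect each $\lceil\sqrt m\rceil$ times and decide hit or miss by maximum likelihood. Center an $N\times N$ block $B$ of lattice points on an image point consistent with these decisions. Abort if there is none.
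- *Phase 1 (row).* Starting with all rows of $B$, repeat the following $r$ times. Cut the current band of rows into $N_1$ equal bands, and select one with $\mathsf S(N_1,\frac12)$. A threshold is realized by putting the base on the corresponding row, with the window covering all of $B$ on or above that row.
- *Phase 2 (column).* Run $\mathsf S(N,\eta)$ on the selected row of $B$ to obtain a candidate $\tilde\theta$. A threshold is realized by putting the left endpoint of the base on the corresponding point of that row.
- *Phase 3 (confirmation).* (a) If the base is free, run a test of strength $h$ at its apex. (b) If all sides are free, run a test of strength $2(\lambda-h)/(q+1)$ at each apex. Otherwise, run tests of strength $\lambda-h$ at two vertices that are the unique maximizer and minimizer of some linear form on $K$.

If nothing aborts and all tests pass, the player declares $\tilde\theta$. Otherwise a new round starts from scratch.

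## IV. Main Results

We make two assumptions on the noise.

**Assumption 1.** *There is $b\in\mathbb R$ such that $f(z)=\bar f(b-z)$ for all $z$.*

This is the symmetry assumption of [1]. Densities are taken with respect to Lebesgue or counting measure.

**Assumption 2.** *$0<D<\infty$.*

Together they give $D(\bar f\|f)=D$ and $D(f\|g_{1/2})=D(\bar f\|g_{1/2})=C$. The function $I$ is continuous and strictly concave, vanishes at $0$ and $1$, and is maximal at $\frac12$.

### A. Lower and Upper Bounds

If $K$ has no free side, define
$$\Phi_K:=\frac{2m}{C}+2\lambda.\tag{2}$$
If $K$ has a free side, define
$$\Phi_K:=\frac mC+\lambda+\min_{0<\eta<1}\left\{\frac m{I(\eta)}+\beta\Big(\lambda-\frac{\eta m}{I(\eta)}\Big)^+\right\}.\tag{3}$$
In both cases $\Phi_0\le\Phi_K\le 2m/C+2\lambda$.

**Theorem 1** (Lower Bound)**.** *Fix $K$, $\alpha$, and $(f,\bar f)$ satisfying Assumptions 1 and 2. Then*
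$$V^*\ge(1-o(1))\min\{L,\Phi_K\},$$
*where $o(1)\to0$ as $M\to\infty$, uniformly in $L>1$.*

**Theorem 2** (Upper Bound)**.** *Under the same conditions, and with the same uniformity,*
$$V^*\le(1+o(1))\min\{L,\Phi_K\}.$$

The term $L$ corresponds to guessing at once, and can be dropped if $L/\log M\to\infty$. The term $\Phi_K$ is approached by the policies $\pi_{\eta,\epsilon}$.

In (3), finding the row costs $m/C$ and finding the column costs $m/I(\eta)$. A fraction $\eta$ of the column inspections are hits, and each hit is evidence against every location below the row. A window hanging from its apex at the candidate excludes all other locations on or above the row. The last term of (3) pays for any evidence still missing below the row.

**Example 1.** Rectangles, and all centrally symmetric polygons, have no free side. Their cost is (2).

**Example 2.** Triangles have $q=3$ and $\beta=\frac12$. By Lemma 1 in the Appendix, $q$ is always odd and at least $3$. Hence quadrilaterals without parallel sides also have $\beta=\frac12$.

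**Example 3.** A trapezoid with exactly one pair of parallel sides has cost (3) with $\beta=1$. So does a square with one corner cut off.

### B. Comparison of Window Shapes

**Corollary 1.** *Under Assumptions 1 and 2, the following hold for convex lattice polygons.*

1. *Triangles minimize $\Phi_K$ and squares maximize it, for all $M\ge2$ and $L>1$.*
2. *If $K$ has a free side, then $\Phi_K=\Phi_0$ if and only if $L\le M^{D/(2C)}$. This range always includes $L\le M^2$.*
3. *As $\log L/\log M\to\infty$, $\Phi_K\sim(1+\beta)\log L/D$.*

Table I restates these facts in terms of the rate $R=\log M^2/\Phi_K$ and the error exponent $E=\log L/\Phi_K$. Bound (1) corresponds to $E=D(1-R/C)$, and $L=M^{D/(2C)}$ corresponds to $R=4C/5$.

TABLE I. Error Exponents of Fixed Windows

| Window | Positive rates $R<C$ with $E=D(1-R/C)$ | $E$ as $R\to0$ |
|---|---|---|
| triangle | $R\ge4C/5$ | $2D/3$ |
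| all sides free, $q$ apexes | $R\ge4C/5$ | $(q+1)D/(2q)$ |
| some but not all sides free | $R\ge4C/5$ | $D/2$ |
| no free side | none | $D/2$ |

Only $O(M^2)$ translates meet the image, as few as in the smallest family tabulated in [1].

## V. Numerical Example

Consider Bernoulli noise with crossover probability $0.1$. Then $C\approx0.531$ and $D\approx2.536$, and the critical penalty is about $M^{2.39}$. Table II evaluates the first-order formulas (1)–(3).

TABLE II. First-Order Cost Divided by $\log M$

| $L$ | arbitrary regions | triangle | trapezoid | square |
|---|---|---|---|---|
| $M^2$ | 4.56 | 4.56 | 4.56 | 5.34 |
| $M^4$ | 5.34 | 5.62 | 5.69 | 6.92 |
| $M^8$ | 6.92 | 7.98 | 8.70 | 10.08 |

Beyond the critical penalty, the column search no longer bisects the posterior. At $L=M^8$ the minimizer in (3) is $\eta\approx0.60$ for the triangle and $\eta\approx0.86$ for the trapezoid. The player accepts a slower search in return for more evidence about the row.

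## VI. Discussion and Future Work

We found the first-order cost of search through a fixed convex lattice polygon under symmetric noise. It depends on the window only through its parallel sides and its number of apexes.

Several cases remain open. The lower bound compares the target with nearby lattice points in the directions of the sides, so it does not cover discs or sides of irrational slope. Asymmetric noise would give hits and misses different values during confirmation. Finally, the upper bound uses the inequality $D\ge4C$ with nothing to spare, and we do not know whether a similar formula holds for all channels in three dimensions.

## Appendix

### A. Preliminary Lemmas

We repeatedly use the following form of the law of large numbers.

**Fact 1.** Fix the target. Suppose at most $T$ hits are selected, each before its outcome is seen, and let $\int|\varphi|f<\infty$. Then the sum of $\varphi$ over the selected outcomes equals their number times $\int\varphi f$, up to $o(T)$ in probability. The error is uniform over targets, policies, and selection rules. The same holds for misses, with $\bar f$ in place of $f$.

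Indeed, the selected outcomes form an initial segment of an i.i.d. sequence. By the strong law, its first $T$ centered partial sums are uniformly $o(T)$.

**Lemma 1.** *If all sides of $K$ are free, then $q$ is odd and $q\ge3$. Moreover, each $v\ne0$ lies in $K_p$ for at most $(q-1)/2$ apexes $p$.*

*Proof:* On the unit circle, color the outer normals of the sides red and their negatives blue. No point gets both colors. These points cut the circle into open arcs. Call an arc *mixed* if its endpoints differ in color.

The outer normals at a vertex $p$ form the closed arc $\Gamma_p$ between two consecutive red points. The vertex is an apex exactly when $\Gamma_p$ contains a blue point. Thus $\Gamma_p$ contains two mixed arcs if $p$ is an apex, and none otherwise. There are therefore $2q$ mixed arcs, forming $q$ antipodal pairs. A half circle from a red point to its blue antipode contains exactly $q$ of them, so $q$ is odd.

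If $v\in K_p$, then $\Gamma_p$ lies in the half circle $\{w:\langle w,v\rangle\le0\}$, which contains at most one arc of each pair. This can happen for at most $\lfloor q/2\rfloor=(q-1)/2$ apexes. Taking $v$ in the cone of an apex gives $q\ge3$. ∎

The next inequality is a known comparison between the Jensen–Shannon and Jeffreys divergences [12]. We include its short proof.

**Lemma 2.** *$D\ge4C$.*

*Proof:* Write $f=(1+w)g_{1/2}$ and $\bar f=(1-w)g_{1/2}$. Averaging the two equal expressions for $D$, and the two for $C$, and expanding the logarithms gives
$$D\ln2=\int g_{1/2}\sum_{i\ge1}\frac{2w^{2i}}{2i-1},\qquad C\ln2=\int g_{1/2}\sum_{i\ge1}\frac{w^{2i}}{2i(2i-1)}.$$
The ratio of the $i$th terms is $4i$. ∎

**Lemma 3.** *For fixed $\eta,\epsilon$ and large $N$, routine $\mathsf S(N,\eta)$ makes at most $(1+2\epsilon)\log N/I(\eta)$ inspections. Furthermore:*

*(a) It returns $y$ with probability $1-o(1)$, uniformly in $y$.*

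*(b) If every inspection is a miss, it returns any given $y'$ with probability at most $N^{-\eta D/I(\eta)}$. In particular, $\mathsf S(N,\frac12)$ then avoids aborting with probability at most $1/N$.*

*Proof:* The density $\rho_\nu$ is constant on each of at most $\nu+1$ intervals. An interval on which it is at least $2$ has length at most $\frac12$. So the list has at most $\nu+1$ entries, and Step 4 makes $O(\sqrt\nu\log\nu)$ inspections. This gives the length bound.

(a) Put $\xi=y+U$. Inspection $t$ of Step 2 is a hit exactly when $\xi\ge c_t$. Let $X_t$ be the indicator of this event. Whether $y$ is listed depends only on $\xi$ and the outcomes. The density of $\xi$ is at most $2\rho_0$, so it suffices to prove that the listing conditions hold with probability $1-o(1)$ when $\xi$ has density $\rho_0$.

In that case $\rho_t$ is the posterior density of $\xi$, $\mathbb E[X_t]=\eta$, and the outcomes are i.i.d. with density $g_\eta$. The $X_t$ are dependent, so we compute their covariances. Let $\mu_i$ be the $\rho_{t+i}$-mass of $[c_t,2N)$. Then $\mu_0=\eta$ and
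$$\mu_{i+1}-\mu_i=\big(\min\{\mu_i,\eta\}-\eta\mu_i\big)\,\frac{f-\bar f}{g_\eta}(Z(t+i)).$$
Continued indefinitely, this is a bounded martingale whose law depends on neither $t$ nor $N$. Since half-lines are nested,
$$\operatorname{Cov}(X_t,X_{t+i})=\mathbb E\big[\min\{\mu_i,\eta\}-\eta\mu_i\big]=\frac{\mathbb E|\mu_{i+1}-\mu_i|}{\int|f-\bar f|}.$$
This tends to zero as $i\to\infty$ by martingale convergence. By Chebyshev's inequality, the number of hits is $\eta\nu+o(\nu)$ in probability. Fact 1 now gives
$$\log\rho_\nu(\xi)=-\log(2N)+\nu I(\eta)+o(\nu),\qquad \sum_{t<\nu}X_t\log\frac f{\bar f}(Z(t))=\eta\nu D+o(\nu).$$
Both listing conditions follow from the choice of $\nu$. Each comparison in Step 4 errs with probability at most $(\int\sqrt{f\bar f})^{\sqrt\nu}$, so all are correct with probability $1-o(1)$.

(b) If all inspections are misses, $2^{\Lambda(y')}$ has mean one. Markov's inequality gives the first claim. For $\eta=\frac12$ the bound is $N^{-D/(2C)}\le N^{-2}$ by Lemma 2. Summing over $y'$ gives the second claim. ∎

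### B. Performance Bounds

It suffices to prove each theorem along an arbitrary sequence of pairs $(M,L)$ with $M\to\infty$. Note that $\Phi_K=\Theta(n)$.

*Proof of Theorem 1:* We combine Chernoff's pairwise argument [13] with a division of the inspections into those near the target and those far from it, as in [5]. In two dimensions there is also an intermediate period, in which an inspection can both search and confirm.

We may restrict attention to deterministic policies of cost at most $\Phi_K$, so that $\mathrm{Pe}\le\Phi_K/L$. Let $T=\lceil\Phi_K\rceil$ and $\mathcal G=\{\hat\theta=\theta,\ \tau\le T\}$. Write $X\gtrsim Y$ if, for every $\epsilon>0$,
$$P(\mathcal G\cap\{X<Y-\epsilon n\})\to0.$$
Within a case distinction, $\mathcal G$ is intersected with the case.

It is enough to show that $\tau\gtrsim\Phi_K$. Then, with probability $1-o(1)$, the player either pays $L$ or makes at least $\Phi_K-\epsilon n$ inspections.

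**Step 1: Every neighbor must be excluded.** Fix $v\in\mathbb Z^2\setminus\{0\}$. Say that a region *separates* $v$ if it contains exactly one of $\theta$ and $\theta+v$. Let $S_v$ count the times $t<\tau$ at which $A(t)$ separates $v$.

With probability $1-O(1/M)$ we have $\theta+v\in\Omega$. On that event, let $\Lambda$ be the log-likelihood ratio of $\theta$ to $\theta+v$ at time $\tau$. Write $P_\omega$ for the law given $\theta=\omega$. A change of measure gives
$$P_\omega(\mathcal G,\ \Lambda\le\log L-\epsilon n)\le L2^{-\epsilon n}P_{\omega+v}(\hat\theta=\omega).$$
Averaged over $\omega$, the right side is at most $L2^{-\epsilon n}\mathrm{Pe}\le\Phi_K2^{-\epsilon n}\to0$. By Fact 1, $\Lambda=DS_v+o(n)$ in probability on $\mathcal G$. Hence $S_v\gtrsim\lambda$.

Let $u_j$ be a primitive integer vector along side $j$. Let $w_j(t)\in\{0,1,2\}$ be the number of vectors among $\pm u_j$ that $A(t)$ separates. We have shown that, for every side $j$,
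$$W_j:=\sum_{t<\tau}w_j(t)\gtrsim2\lambda.\tag{4}$$

**Step 2: Classifying the inspections.** Write $K=\{z:\phi_j(z)\ge\gamma_j\text{ for all }j\}$, with primitive integer linear forms $\phi_j$ and integers $\gamma_j$. For $A(t)=x_t+kK$, the *slack* of side $j$ is the integer
$$e_j(t)=\phi_j(\theta-x_t)-k\gamma_j.$$
Let $\Delta=\max_{i,j}|\phi_i(u_j)|$. Side $j$ is *close* at time $t$ if $|e_j(t)|\le\Delta$. Replacing $\theta$ by $\theta\pm u_i$ can change whether a constraint holds only if its side is close and is not parallel to $u_i$.

For the analysis, let $A(t)$ have a vertex at $\hat\theta$ for all $t\ge\tau$. Let $\sigma_1$ be the first time some side is close, and let $J$ be that side. Let $\sigma_2$ be the first time some side not parallel to $J$ is close, and let $J'$ be that side. Ties are broken by index. On $\mathcal G$ we have $\sigma_1\le\sigma_2\le\tau\le T$.

Call $t\in[\sigma_1,\sigma_2)$ *live* if side $J$, and the side parallel to it if there is one, have nonnegative slack. The other times in this interval are misses. Let $H$ and $G$ be the numbers of live hits and live misses, and put
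$$F=\tau-\sigma_1-H-G,\qquad \mathcal I=(H+G)\,I\Big(\frac H{H+G}\Big),$$
with $\mathcal I=0$ if $H+G=0$.

**Step 3: Information constraints.** We claim that
$$C\sigma_1\gtrsim m,\qquad C\sigma_1+\mathcal I\gtrsim2m.\tag{5}$$

Consider the label $(\sigma_1,J,e_J(\sigma_1),\sigma_2,J',e_{J'}(\sigma_2))$, which takes $O(T^2)$ values on $\mathcal G$. Fix one value, and fix $\eta\in(0,1)$. Given this value, the first $\sigma_1$ outcomes determine $A(\sigma_1)$, and hence $\phi_J(\theta)$. Whether a later time is live is then a function of the preceding outcomes. The first $\sigma_2$ outcomes also determine $\phi_{J'}(\theta)$, so they are compatible with at most one target.

We can therefore define a density $Q$ on the first $\sigma_2$ outcomes, depending on the label but not otherwise on $\theta$. It draws from $g_{1/2}$ before $\sigma_1$, from $g_\eta$ at live times, and from $\bar f$ at the remaining times. Let $p_\omega$ be the true density of these outcomes given $\theta=\omega$. Each outcome sequence is compatible with at most one $\omega$, whose prior probability is $M^{-2}$. Hence
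$$P\big(\text{the label has this value},\ p_\theta\le M^22^{-\epsilon n}Q\big)\le2^{-\epsilon n}.$$
A union bound over labels gives $\log(p_\theta/Q)\gtrsim2m$, where $Q$ is now the density for the realized label.

The times in $[\sigma_1,\sigma_2)$ that are not live contribute nothing to this logarithm. With $\eta'=H/(H+G)$, Fact 1 gives
$$\begin{aligned}\log(p_\theta/Q)&=C\sigma_1+H\,D(f\|g_\eta)+G\,D(\bar f\|g_\eta)+o(n)\\&=C\sigma_1+\mathcal I+(H+G)\,D(g_{\eta'}\|g_\eta)+o(n).\end{aligned}$$
The last divergence is at most the binary divergence between $\eta'$ and $\eta$. Its minimum over a suitable finite set of values of $\eta$ is thus as small as desired, uniformly in $\eta'\in[0,1]$. This proves the second part of (5).

For the first part, keep only the first three entries of the label and the first $\sigma_1$ outcomes. They confine $\theta$ to a line, which has at most $M$ points of $\Omega$. The same argument applies with $M$ in place of $M^2$.

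**Step 4: Geometric constraints.** The following hold for large $M$.

(i) *If $w_j(t)=2$, then side $j$ is free and $\theta$ is within distance $O(1)$ of its apex in $A(t)$.*

By convexity, $w_j(t)=2$ forces $\theta\in A(t)$ and $\theta\pm u_j\notin A(t)$. The chord through $\theta$ parallel to $u_j$ is then shorter than $2|u_j|$. Chord length is a concave function of height, and any side of $A(t)$ parallel to $u_j$ has length at least $k|u_j|$. This rules out two such sides. It also shows that the heights of $\theta$ and the apex differ by at most a fraction $2/k$ of the height of $A(t)$, which is $O(1)$. The cone at the apex contains no direction parallel to $u_j$, so the distance is $O(1)$ as well.

(ii) *Before $\sigma_1$, and at live misses, all $w_j(t)$ vanish.*

Before $\sigma_1$ no side is close. At a live miss, $\theta$ violates the constraint of a side not parallel to $J$. That side is not close, so all the points $\theta\pm u_j$ violate it too.

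(iii) *Before $\sigma_2$, $w_J(t)=0$. At live hits, $w_j(t)\le1$ for all $j$.*

Before $\sigma_2$, only sides parallel to $u_J$ can be close, which gives the first claim. At most one of them is close, since the slacks of two parallel sides sum to at least $k$. At most one of $\pm u_j$ decreases the slack of that side.

**Step 5: Combining the constraints.** Suppose first that $J$ is not free. By (i) and (iii), $W_J\le\tau-\sigma_2$. Since $\mathcal I\le C(\sigma_2-\sigma_1)$, (4) and (5) give
$$\tau\gtrsim 2m/C+2\lambda\ge\Phi_K.$$

Now suppose that $J$ is free. By (ii) and (iii), $W_J\le2F$, so $F\gtrsim\lambda$.

If some side $j$ is not free, then $W_j\le H+F$ by (i) and (ii), so $F\gtrsim2\lambda-H$.

If all sides are free, choose $q$ sides with distinct apexes, including $J$. Distinct vertices of $A(t)$ are at distance at least $k$. By (i), the sum of $w_j(t)$ over the chosen sides is at most $q+1$ at all times. By (iii), it is at most $q-1$ at live hits. With (ii) and (4), this gives
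$$(q-1)H+(q+1)F\gtrsim2q\lambda.$$

In either case $F\gtrsim\lambda+\beta(\lambda-H)$. Together with $F\gtrsim\lambda$, this yields
$$F\gtrsim\lambda+\beta(\lambda-H)^+.\tag{6}$$

Let $s=(m-\mathcal I)^+/C$. By (5), $\sigma_1\gtrsim m/C+s$. Put $\ell=s+H+G$ and $\eta=(s/2+H)/\ell$. Concavity gives $\ell I(\eta)\ge Cs+\mathcal I\ge m$, and in particular $0<\eta<1$. Since $H\le\eta\ell$, (6) gives
$$\tau=\sigma_1+H+G+F\gtrsim\frac mC+\lambda+\ell+\beta(\lambda-\eta\ell)^+.$$
For fixed $\eta$, the right side is nondecreasing in $\ell$ because $\beta\eta\le1$. Replacing $\ell$ by $m/I(\eta)$ shows that it is at least $\Phi_K$. ∎

*Proof of Theorem 2:* Guessing at once costs at most $L$. To prove the bound $\Phi_K$, fix $\eta$ and $\epsilon$, taking $\eta=\frac12$ if there is no free side. We analyze one round of $\pi_{\eta,\epsilon}$ for an arbitrary fixed target $\omega$. All estimates are uniform in $\omega$.

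**Step 1: A round succeeds with probability $1-o(1)$.** Let $|v|\ge\delta/3$, and let $p$ be a vertex maximizing $\langle\cdot,v\rangle$ on $K$. Every $z\in K$ within $\delta/4$ of $p$ satisfies $z+v\notin K$. These points contain an axis-parallel square of some side $\delta'>0$ that depends only on $K$ and $\delta$.

With this $\delta'$, any two image points at distance at least $\delta k/3$ are distinguished by one of the regions of Phase 0. All decisions in that phase are correct with probability $1-o(1)$, and then $\omega\in B$ for large $M$. By Lemma 3(a), Phases 1 and 2 then produce $\tilde\theta=\omega$ with probability $1-o(1)$. By Fact 1, the tests then pass with probability $1-o(1)$.

**Step 2: A round accepts a wrong candidate with probability $o(1/L)$.** Suppose that $\tilde\theta\ne\omega$. The window used by a test at $p$ lies in $\tilde\theta+K_p$. If $\omega-\tilde\theta\notin K_p$, the test sees only misses. By Markov's inequality, a test of strength $l$ then passes with probability at most
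$$2^{-Dl-2\epsilon n}\le2^{-Dl}M^{-2\epsilon}.$$

The tests of Phase 3(b) with $\omega-\tilde\theta\notin K_p$ have total strength at least $\lambda-h$. If all sides are free, this follows from Lemma 1. Otherwise, the two cones used meet only at $0$. So Phase 3(b) passes with conditional probability at most
$$2^{-D(\lambda-h)}M^{-2\epsilon}.\tag{7}$$
If there is no free side, then $h=0$ and this step is complete.

Otherwise let $p$ be the apex of the base. Call a candidate $\tilde\theta\ne\omega$ *bad* if $\omega-\tilde\theta\in K_p$. A wrong candidate that is not bad passes Phase 3(a) with probability at most $2^{-Dh}$. We show that bad candidates are rarely produced. The idea is that later searches implicitly confirm earlier ones, as in unequal error protection with feedback [14], [15].

Bad candidates lie strictly above $\omega$, and the row at height $d\ge1$ above $\omega$ contains $O(d)$ of them. If Phase 1 selects that row, every inspection in Phase 2 is a miss. By Lemma 3(b), Phase 2 returns each given point with probability at most $2^{-Dh}$. Let $d$ now denote the height of the selected row above $\omega$, with $d=0$ if Phase 0 or 1 aborts. Then
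$$P_\omega(\tilde\theta\text{ is bad})=O\big(2^{-Dh}\,\mathbb E_\omega[d^+]\big).$$

If $d>0$, let $i\in\{0,\dots,r\}$ be the first index such that $\omega$ lies below the band retained after $i$ calls in Phase 1. For $i\ge1$, the preceding band contains both the row of $\omega$ and the selected row, so $d\le N_1^{r-i+1}$. For $i=0$, we have $d=O(M)=O(N_1^r)$.

The remaining $r-i$ calls see only misses. By Lemma 3(b), they all avoid aborting with conditional probability at most $N_1^{-(r-i)}$. Summing over $i$ gives
$$\mathbb E_\omega[d^+]=O(rN_1)=O(M^\epsilon).$$

Thus a wrong candidate is produced and passes Phase 3(a) with probability $O(M^\epsilon2^{-Dh})$. Multiplying by (7) gives $O(M^{-\epsilon}/L)$.

**Step 3: The total cost.** Phase 0 makes $O(\sqrt m)$ inspections, and $\log N=m+O(1)$. By Lemma 3, for large $M$ a round has length at most
$$\frac mC+\frac m{I(\eta)}+h+(1+\beta)(\lambda-h)+c\,\epsilon n,\tag{8}$$
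where $c$ does not depend on $\epsilon$, $M$, or $L$. Given $\omega$, the rounds are i.i.d. By Steps 1 and 2, their expected number is $1+o(1)$ and $L\,\mathrm{Pe}=o(1)$. The total cost is therefore at most $1+o(1)$ times (8).

If there is no free side, (8) equals $\Phi_K+c\epsilon n$. Otherwise it equals $\Phi^{(\eta)}+c\epsilon n+O(1)$, where $\Phi^{(\eta)}$ is the expression (3) evaluated at $\eta$ instead of minimized.

It remains to choose $\eta$ in the latter case. Passing to a subsequence, assume that $\lambda/m\to\kappa\in[0,\infty]$.

- If $\kappa<\infty$, take the minimizer in (3) for $(m,\lambda)=(1,\kappa)$. Both $\Phi^{(\eta)}$ and $\Phi_K$ are homogeneous in $(m,\lambda)$ and $2$-Lipschitz in $\lambda$, so $\Phi^{(\eta)}\sim\Phi_K$.
- If $\kappa=\infty$, take $\eta=\frac12$. Since $\ell+\beta(\lambda-\eta'\ell)^+\ge\beta\lambda$ for all $\ell\ge0$ and $\eta'\in(0,1)$,
$$(1+\beta)\lambda\le\Phi_K\le\Phi^{(1/2)}\le\frac{2m}C+(1+\beta)\lambda,\tag{9}$$
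and again $\Phi^{(\eta)}\sim\Phi_K$.

Letting $\epsilon\to0$ completes the proof. ∎

### C. Comparison of Shapes

*Proof of Corollary 1:* Expression (3) is nondecreasing in $\beta$ and is at most (2). Lemma 1 gives $\beta\ge\frac12$, with equality for triangles. This proves part 1.

If $K$ has a free side, then
$$\Phi_K-\Phi_0=\min_{0<\eta<1}\left\{\Big(\frac m{I(\eta)}-\frac mC\Big)+\beta\Big(\lambda-\frac{\eta m}{I(\eta)}\Big)^+\right\}.$$
The minimum is attained because $I$ vanishes at the endpoints. Both terms are nonnegative, and the first vanishes only at $\eta=\frac12$. So $\Phi_K=\Phi_0$ exactly when $\lambda\le m/(2C)$, that is, when $L\le M^{D/(2C)}$. Lemma 2 gives $D/(2C)\ge2$, which proves part 2.

Part 3 follows from (2) and (9). ∎
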